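# RESTORING QUALIFICATION CONDITIONS AND PROX-REGULARITY OF CONSTRAINT SYSTEMS IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first construct a constraint on $\ell_2\times\mathbb R$ whose feasible set is not uniformly prox-regular and stays so under every perturbation that is small in the $C^{1,1}$ sense. We then show that uniformly small perturbations do restore prox-regularity. In an infinite-dimensional Hilbert space $\mathcal H$, consider any family of $1$-Lipschitz inequality constraints with finite supremum. Add an equality constraint with values in a Hilbert space of dimension at most $\dim\mathcal H$, whose derivative is bounded by $1$ and is $\varepsilon^{-1}$-Lipschitz. The data can be changed by at most $\varepsilon$ so that the Mangasarian–Fromovitz condition holds uniformly with modulus $c$, the new feasible set is empty or $c\varepsilon$-prox-regular, and every originally feasible point lies within $\varepsilon$ of it. The constant $c$ is absolute, hence independent of the numbers of equalities and inequalities. Applications include a uniform approximate Sard theorem and bounds for Lagrange multipliers.

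**Key words.** prox-regular set, qualification condition, uniform transversality, Sard theorem, constrained optimization

**AMS subject classifications.** 49J52, 49J53, 90C30, 58B10, 46T20

## 1. Introduction.

Feasible sets in optimization and control are usually given by equalities and inequalities,
$$C=\{x\in\mathcal H:\ G(x)=0,\ g_k(x)\le0\ \text{ for all }k\in K\},\tag{1.1}$$
where $\mathcal H$ is a Hilbert space. Projection methods and the theory of sweeping processes need the nearest point mapping of $C$ to behave well on a tube of fixed width. In other words, they need $C$ to be uniformly prox-regular [10, 15]. Adly, Nacry, and Thibault [1] showed that smoothness of the data does not ensure this. They obtained a radius of prox-regularity $\delta/\gamma$ from two uniform hypotheses: a bound $\gamma$ on the variation of the derivatives, and a Mangasarian–Fromovitz condition with modulus $\delta$. How restrictive are these hypotheses? Can a system that violates them be replaced by a nearby system that satisfies them?

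In finite dimensions such questions are answered by Sard's theorem; see [17] for smooth programs, [6] for semialgebraic programs, and [10] for intersections of sets with positive reach. The quantitative transversality theorems of Donaldson [7] and Auroux [3] give uniform moduli, with constants that depend on the dimension.

In infinite dimensions Sard's theorem is false [12], and its substitutes are approximation theorems. On a separable Hilbert space, Eells and McAlpin [8] approximated continuous functions by smooth ones with a null set of critical values. Azagra and Cepedello Boiso [4] removed the critical points altogether for mappings into $\mathbb R^n$. Azagra, Dobrowolski, and García-Bravo [5] allowed infinite-dimensional targets; see also [18] for the real-analytic setting. These results give neither a lower bound for the modulus of surjectivity of the derivative nor an upper bound for its Lipschitz constant, so they give no radius of prox-regularity. The regularization of Lasry and Lions [13] gives the upper bound for real-valued functions, but not the lower one.

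We obtain both bounds at once, for whole systems and with absolute constants. Let $\mathcal H$ be infinite dimensional. Let $G$ take values in a Hilbert space of dimension at most $\dim \mathcal H$, with $\|DG\|\le1$ and $DG$ Lipschitz with constant $1/\varepsilon$. Let the $g_k$ be $1$-Lipschitz with finite supremum. Our main result, Theorem 6.3, changes these data by at most $\varepsilon$ in the uniform norm so that the two hypotheses hold with $\delta=c$ and $\gamma=1/(c\varepsilon)$. Every point of $C$ stays within $\varepsilon$ of the new feasible set. The constant $c$ does not depend on the numbers of equalities and inequalities, and both numbers may be infinite.

After the preliminaries of section 2, we show in section 3 that perturbations which are small in the $C^{1,1}$ sense, affine ones in particular, cannot achieve this. Section 4 constructs a bounded mapping all of whose hyperplane sections are uniformly regular outside a ball. In section 5 we use such a mapping to adjoin a block of equations to a regular system. The main theorem is proved in section 6 and applied in section 7. The plan of confining the singularities to a set of infinite codimension and then sending them to infinity comes from [4, 5]. The deleting diffeomorphisms used there come with no uniform bounds, and we replace them by a different construction.

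## 2. Notation and preliminaries.

All spaces are real Hilbert spaces, $\dim$ denotes the Hilbert dimension, and $\mathcal H$ is infinite dimensional. We write $\mathbb B_X$ for the closed unit ball of $X$, $B(x,r)$ and $B[x,r]$ for open and closed balls, $\operatorname{co}$ for the convex hull, and $d_S$ or $d(\cdot,S)$ for the distance from $S$. For a continuous linear mapping $A:X\to Y$ we put
$$\operatorname{sur}A:=\inf\{\|A^*y\|:\ \|y\|=1\}.$$
Thus $\operatorname{sur}A\ge\delta$ means $\delta\mathbb B_Y\subset A(\mathbb B_X)$. The notation $[F]\le M$ means that $F$ is differentiable, that $\|DF\|\le M$ everywhere, and that $DF$ is $M$-Lipschitz.

### 2.1. Prox-regular sets.

A nonempty closed set $S$ is *$r$-prox-regular* if
$$\langle\zeta,x'-x\rangle\le\frac1{2r}\|\zeta\|\,\|x'-x\|^2$$
for all $x,x'\in S$ and all proximal normals $\zeta$ to $S$ at $x$. The Bouligand tangent cones of such a set are convex, and its nearest point mapping is single-valued and continuous on $\{d_S<r\}$; see [15] and [1, section 2.1]. The next lemma is the argument of [1, Theorems 3.3 and 3.5].

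**Lemma 2.1.** *Let $F:\mathcal H\to Y$ and $h:\mathcal H\to\mathbb R$ be such that $D(F,h)$ is $\gamma$-Lipschitz and $S:=\{F=0,\ h\le0\}$ is nonempty. Assume that $\operatorname{sur}DF\ge\delta$ on $S$ and $\operatorname{sur}D(F,h)\ge\delta$ on $S\cap\{h=0\}$. Then $S$ is $\delta/\gamma$-prox-regular.*

*Proof.* By the multiplier rule, a proximal normal at $x$ has the form $\zeta=D(F,h)(x)^*(y,t)$ with $t\ge0$ and $th(x)=0$. Moreover $\|(y,t)\|\le\|\zeta\|/\delta$. For $x'\in S$, Taylor's formula gives
$$\langle\zeta,x'-x\rangle\le th(x')+\tfrac\gamma2\|(y,t)\|\,\|x'-x\|^2\le\tfrac{\gamma}{2\delta}\|\zeta\|\,\|x'-x\|^2.\qquad\square$$

### 2.2. Regularization and descent.

We use three standard facts. The first is from [13], and the second follows at once from Ekeland's principle [9].

**(F1)** If $f:\mathcal H\to\mathbb R$ is $L$-Lipschitz and $\varepsilon>0$, there is a differentiable $f_\varepsilon$ such that $|f_\varepsilon-f|\le\varepsilon$, $\|\nabla f_\varepsilon\|\le L$, and $\nabla f_\varepsilon$ is $L^2/\varepsilon$-Lipschitz.

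**(F2)** Let $R\ge0$ be continuous on $B[x,s]$, with $R(x)<\alpha s$. Suppose that the slope $\limsup_{z'\to z}(R(z)-R(z'))/\|z-z'\|$ exceeds $\alpha$ at each $z\in B(x,s)$ with $0<R(z)\le R(x)$. Then $R$ has a zero in $B[x,R(x)/\alpha]$.

**(F3)** The mapping $\Theta(x):=e^{-\|x\|^2/2}\big(x^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$ takes values in a Hilbert space of dimension $\dim\mathcal H$ and satisfies $\langle\Theta(x),\Theta(x')\rangle=e^{-\|x-x'\|^2/2}$. It is smooth, with first and second derivatives bounded by an absolute constant, and
$$d\big(\Theta(x),\mathbb R\Theta(x')\big)=\big(1-e^{-\|x-x'\|^2}\big)^{1/2}\ge\tfrac12\min\{1,\|x-x'\|\}.$$

We also need a smooth substitute for the squared distance from a nearly convex set.

**Lemma 2.2.** *Let $\Gamma\subset\mathcal H$ be nonempty and put $\Delta(x):=\sup_z\big(d_\Gamma^2(z)-2\|z-x\|^2\big)$.*

(a) *One has $d_\Gamma^2\le\Delta\le2d_\Gamma^2$. The function $\Delta$ has a $4$-Lipschitz gradient, and $\|\nabla\Delta\|\le4d_\Gamma$.*

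(b) *Let $s>0$ with $s\ge3d_\Gamma(x)$, and let $\theta\in\,]0,1]$. If $d_\Gamma\le\theta s$ on $\operatorname{co}(\Gamma\cap B[x,s])$, then*
$$\langle\nabla\Delta(x),q-x\rangle\le-\Delta(x)+12\sqrt\theta\,s^2\quad\text{for all }q\in\Gamma\cap B[x,s].$$

*Proof.* (a) The bounds on $\Delta$ follow from $(d+t)^2-2t^2\le2d^2$. The function $\Delta+2\|\cdot\|^2$ is convex. The function $\Delta-2\|\cdot\|^2$ is concave, because it is the supremum over $z$ of the jointly concave function $(d_\Gamma^2(z)-\|z\|^2)-\|z-2x\|^2$. So $\nabla\Delta$ exists and is $4$-Lipschitz. Since $\Delta\ge0$, this gives $\|\nabla\Delta\|^2\le8\Delta\le16d_\Gamma^2$.

(b) Let $p$ be the projection of $x$ on the closed convex hull of $\Gamma\cap B[x,s]$. Put $d:=\|x-p\|\le s/3$ and $z:=2x-p$. Points of $\Gamma$ in $B[x,s]$ are at distance at least $2d$ from $z$, and the others are at distance at least $s-d\ge2d$. Hence $d_\Gamma(z)\ge2d$. Also
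$$\Delta(x)\le2(d+\theta s)^2\le2d^2+4\theta s^2 .$$
The function $u:=\Delta-d_\Gamma^2(z)+2\|z-\cdot\|^2$ is nonnegative, has an $8$-Lipschitz gradient, and satisfies $u(x)\le4\theta s^2$. Therefore
$$\|\nabla\Delta(x)-4(x-p)\|=\|\nabla u(x)\|\le8\sqrt\theta\,s .$$
The conclusion follows from $\langle x-p,q-x\rangle\le-d^2$. $\square$

## 3. Stable failure of prox-regularity.

The example of [12] concerns constant perturbations. The following one resists all perturbations that are small in the $C^{1,1}$ sense. Its critical points are pinned in the wells of a periodic potential, as in the anti-integrable limit of [2].

**Theorem 3.1.** *There is a function $g$ on $\ell_2\times\mathbb R$, with bounded Lipschitz gradient, that has the following property. Let $\varphi$ be differentiable, with $|\varphi(0)|\le\frac1{10}$, $\|\nabla\varphi(0)\|\le\frac1{10}$, and $\nabla\varphi$ Lipschitz with constant $\frac1{10}$. Then the sets $\{g+\varphi=0\}$ and $\{g+\varphi\le0\}$ are nonempty, and neither is $r$-prox-regular for any $r>0$.*

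*Proof.* Let $p\ge0$ be smooth and $1$-periodic, with $p(s)=150s^2$ for $|s|\le1/4$. Put $a_n:=2^{-n}$, $p_n(x):=a_n^2\,p(x_n/a_n)$, and
$$g(x,t):=\tfrac12\|x\|^2+\sum_{n\ge1}p_n(x)-\tfrac12t^2-1 .$$
The gradient of $g$ is Lipschitz. The singular point found below lies in $B(0,20)$, so multiplying $g$ by a cutoff equal to $1$ on that ball makes the gradient bounded without affecting the conclusion.

The function $t\mapsto\varphi(x,t)-t^2/2$ has a unique maximizer $t(x)$, and $|t(x)|\le(1+\|x\|)/9$. Its maximum value $m(x)$ has a $\frac19$-Lipschitz gradient. So $u:=\frac12\|\cdot\|^2+m$ is strongly convex with modulus $\frac12$ and has a $2$-Lipschitz gradient. Its minimizer $x^0$ and its minimum $V_0$ satisfy $\|x^0\|\le\frac18$ and $|V_0|\le\frac18$.

We choose integers $j_1,j_2,\dots$ by induction. Let
$$X_n:=\{x:\ |x_i-j_ia_i|\le a_i/4\text{ for }i\le n\},\qquad u_n:=u+\sum_{i\le n}p_i .$$
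The function $u_n$ is strongly convex on $X_n$. Let $x^n$ be its minimizer there and $V_n$ its minimum. We require that
$$a_{n+1}^2\le1-V_n\le17^2a_{n+1}^2,\tag{3.1}$$
which is true for $n=0$. Assume (3.1) and write $a:=a_{n+1}$. Strong convexity and the equality $\partial_{n+1}u(x^n)=0$ show that
$$\|x-x^n\|\le34a\quad\text{and}\quad|\partial_{n+1}u(x)|\le68a\qquad\text{if }x\in X_n,\ u_n(x)\le1.\tag{3.2}$$

Let $V(j)$ be the value of $V_{n+1}$ given by the choice $j_{n+1}=j$. Rounding the $(n+1)$st coordinate of $x^n$ to a multiple of $a$ shows that $V(j)\le V_n+a^2/4\le1-a^2/4$ for some $j$. Since $V(j)\to+\infty$, we can choose $j_{n+1}=j$ with $V(j)\le1-a^2/4<V(j+1)$. Add $a$ to the $(n+1)$st coordinate of the minimizer for $V(j)$. By periodicity and (3.2), this gives $V(j+1)\le V(j)+69a^2$. Hence $a^2/4\le1-V(j)\le277a^2/4$, which proves (3.1) for $n+1$.

By (3.2), the sequence $(x^n)$ converges to some $\bar x$ with $\|\bar x\|<18$. For $l>n$, the same estimate gives $|\partial_{n+1}u(x^l)|\le68a_{n+1}$. On the other hand, $\partial_{n+1}p_{n+1}=\pm75a_{n+1}$ at the two ends of the $(n+1)$st interval. So the constraint on this coordinate is inactive at $x^l$, and the coordinate stays within $68a_{n+1}/300$ of the center. Passing to the limit and using (3.1), we find that $\bar z:=(\bar x,t(\bar x))$ is a critical point of $h:=g+\varphi$, with $h(\bar z)=0$.

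Let $e_1$ be the first basis vector of $\ell_2$. For small $s$ and $t$,
$$\big|h(\bar z+(se_1,t))-\tfrac12(301s^2-t^2)\big|\le\tfrac1{20}(s^2+t^2).$$
By the intermediate value theorem, the Bouligand tangent cone of $\{h=0\}$ at $\bar z$ contains vectors $(e_1,t_+)$ and $(e_1,t_-)$ with $t_-<0<t_+$. Since $\nabla h$ is Lipschitz and vanishes at $\bar z$, the same estimate shows that $(e_1,0)$ is not tangent to $\{h\le0\}$. Neither tangent cone is convex. $\square$

## 4. Mappings with regular hyperplane sections.

The following notion will be carried through our construction.

**Definition 4.1.** *A pair of differentiable mappings $F:\mathcal H\to Z$ and $v:\mathcal H\to V$ is* $\delta$-regular at $x$ *if*
$$\|DF(x)^*\zeta+Dv(x)^*\mu\|\ge\delta(\|\zeta\|+\|\mu\|)$$
*for all $\zeta\in Z$ and all $\mu\in V$ with $|\langle\mu,v(x)\rangle|\le\delta\|\mu\|$.*

Thus $F=0$ is a regular system, and it remains regular when any one equation $\langle\mu,v\rangle=0$ is adjoined. We first treat the case $Z=\{0\}$. The construction combines Clifford multiplication [14] with a weight that depends on the remaining mass of a function. Cutting a function at a prescribed mass is familiar from Lipschitz retractions onto spheres of function spaces [11].

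**Proposition 4.2.** *If $\dim V=\dim\mathcal H$, there is a mapping $\Psi:\mathcal H\to\mathbb B_V$ with $[\Psi]\le12$ such that the following hold.*

(a) *If $\|x\|\ge1$, $\|\mu\|=1$, and $|\langle\mu,\Psi(x)\rangle|\le\frac12$, then $\|D\Psi(x)^*\mu\|\ge\frac16$.*

(b) *If $Y$ is a proper closed subspace of $V$ and $\|x\|\ge2$, there is $x'\in B[x,4]$ with $\|\operatorname{proj}_Y\Psi(x')\|\le\frac17$.*

*Proof.* Let $\Sigma$ be the Hilbert exterior algebra of $V$. Let $\gamma_\mu$ be the sum of exterior multiplication by $\mu$ and its adjoint. These operators are symmetric, depend linearly on $\mu$, and satisfy
$$\gamma_\mu\gamma_\nu+\gamma_\nu\gamma_\mu=2\langle\mu,\nu\rangle I .$$
In particular $\gamma_\mu$ is an isometry when $\|\mu\|=1$. Since the dimensions agree, we may identify $\mathcal H$ with $L^2(0,1;\Sigma)$. Define
$$T_x(t):=\int_t^1\|x(s)\|^2ds,\qquad\langle\mu,\Psi(x)\rangle:=\int_0^1e^{-T_x(t)}\langle\gamma_\mu x(t),x(t)\rangle\,dt .$$
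The mapping $\Psi$ is smooth, because $x\mapsto T_x\in L^\infty$ and $x\mapsto(\mu\mapsto\langle\gamma_\mu x,x\rangle)\in L^1(0,1;V)$ are continuous quadratic mappings. We use repeatedly the substitution $dT=-\|x(t)\|^2dt$, which gives $\|\Psi\|\le1$ at once.

Fix unit vectors $\mu\in V$ and $h\in\mathcal H$. The first two derivatives of $T_x(t)$ in the direction $h$ are bounded by $2\sqrt{T_x(t)}$ and $2$. The corresponding derivatives of $\psi:=\langle\mu,\Psi\rangle$ are therefore bounded by
$$\int_0^1e^{-T}\big(2\sqrt T\|x\|^2+2\|x\|\|h\|\big)\le4,$$
$$\int_0^1e^{-T}\big((4T+2)\|x\|^2+8\sqrt T\|x\|\|h\|+2\|h\|^2\big)\le6+4+2 .$$
Hence $[\Psi]\le12$.

(a) Put $b(t):=\int_0^te^{-T}\langle\gamma_\mu x,x\rangle$. Fubini's theorem gives
$$\nabla\psi(x)(t)=2e^{-T(t)}\gamma_\mu x(t)-2b(t)x(t),$$
and we have $|b(t)|\le|\psi(x)|+1-e^{-T(t)}$. Where $T(t)\le\frac18$, it follows that
$$\|\nabla\psi(x)(t)\|\ge2\big(2e^{-T(t)}-\tfrac32\big)\|x(t)\|\ge\tfrac12\|x(t)\| .$$
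The integral of $\|x\|^2$ over this set is $\frac18$. So $\|\nabla\psi(x)\|^2\ge\frac1{32}$.

(b) Take a unit vector $\nu\perp Y$ and a point $t_0$ with $T_x(t_0)=2$. Let $x'=x$ on $[0,t_0]$. For $t>t_0$, let $x'(t)=(x(t)\pm\gamma_\nu x(t))/\sqrt2$, where the sign is that of $\langle\gamma_\nu x(t),x(t)\rangle$. Then $\|x'(t)\|\ge\|x(t)\|$ and $\|x'-x\|\le4$. By anticommutation, $\langle\gamma_\mu x'(t),x'(t)\rangle=0$ for $t>t_0$ and $\mu\in Y$. Thus $\|\operatorname{proj}_Y\Psi(x')\|\le e^{-T_{x'}(t_0)}\le e^{-2}<\frac17$. $\square$

## 5. Adjoining equations to a regular system.

The next proposition is the core of the paper. It uses part of $v$ to repair a slowly varying mapping $G$ on the manifold $\{F=0\}$, and it keeps the rest of $v$ available for a further step.

**Proposition 5.1.** *For $M\ge1$ and $\delta\in\,]0,1]$ there are positive constants $\eta,\delta',M'$, depending only on $M$ and $\delta$, with the following property. Let $V=Y\oplus E\oplus E'$ with $\dim E=\dim\mathcal H$. Let $F:\mathcal H\to Z$, $v=(v_0,v_1,v_2):\mathcal H\to\mathbb B_V$, and $G:\mathcal H\to Y$. Assume that*

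(i) *$[F]\le M$, $[v]\le M$, and $[G]\le\eta$;*

(ii) *the pair $(F,v)$ is $\delta$-regular at every $x$ with $\|F(x)\|\le\delta$ and $\|G(x)\|\le9$.*

*Then there is a mapping $G':\mathcal H\to Y$ such that*

(a) *$[G']\le M'$ and $\|G'-G\|\le M'$ on $\mathcal H$;*

(b) *$G'=G$ where $\|G\|\ge8$, and $G'=v_0+\kappa_0G$ where $\|G\|\le1$, for some constant $\kappa_0\in\,]0,1]$;*

(c) *the pair $((F,G'),v_2)$ is $\delta'$-regular at every $x$ with $\|(F(x),G'(x))\|\le\delta'$.*

The equation $v_0+\kappa_0G=0$ is regular while $G$ is small, but its zero set has to disappear as $G$ grows. We first narrow that set to the boundary of a thin tube. We then stretch the axis of the tube in the directions supplied by $E$, so that it runs off to infinity inside a bounded region instead of ending at a singularity.

Throughout this section, $C$ and the constants in $O(\cdot)$ depend only on $M$ and $\delta$. The number $\sigma>0$ is sufficiently small in terms of $M$ and $\delta$, and
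$$a:=\delta/4,\qquad\rho:=\sigma^3,\qquad\eta:=\sigma^4 .$$
Put $r:=\|G\|$. Where $r>0$, put $\lambda:=-G/r$ and $\psi:=\langle v,\lambda\rangle$. The function $r$ is $\eta$-Lipschitz, and $\lambda$ is $2\eta$-Lipschitz on $\{r\ge1\}$. On $\{r>\frac12\}$, the derivatives of $r$ and $\lambda$ and their local Lipschitz constants are $O(\eta)$.

### 5.1. A family of cones.

Let $\alpha(s)$ equal $\pi/2$ for $s\le3$, vanish for $s\ge4$, and be affine in between. For $r(x)\ge1$, consider the closed convex cone with vertex $a\lambda(x)$ given by
$$Q(x):=\big\{a\lambda(x)+s(\cos\theta\,\lambda(x)+\sin\theta\,e):\ s\ge0,\ 0\le\theta\le\alpha(r(x)),\ e\in E\oplus E',\ \|e\|=1\big\}.$$
It equals $[a,+\infty[\,\lambda(x)+(E\oplus E')$ when $r(x)\le3$, and it is the half-line $[a,+\infty[\,\lambda(x)$ when $r(x)\ge4$. For $\mu\in E'$, let $Q_\mu(x):=Q(x)\cap\mu^\perp$. Changing $\lambda$ and $\theta$ in the expression of a nearest point shows that
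$$|d(u,Q_\mu(x))-d(u,Q_\mu(x'))|\le C\eta\|x-x'\|\quad\text{for all }u\in\mathbb B_V.\tag{5.1}$$
Define
$$R_\mu(x):=\big(\|F(x)\|^2+d(v(x),Q_\mu(x))^2\big)^{1/2},\qquad S:=\{x:\ 1\le r(x)<6,\ R_0(x)=0\}.$$
By (5.1), each $R_\mu$ is $C$-Lipschitz.

**Lemma 5.2.** *If $\frac32\le r(x)\le7$ and $R_\mu(x)\le\delta/4$, then $R_\mu$ has a zero within distance $3R_\mu(x)/\delta$ of $x$.*

*Proof.* Let $z\in B(x,1)$ satisfy $0<R_\mu(z)\le\delta/4$. Put $\nu:=v(z)-\operatorname{proj}_{Q_\mu(z)}v(z)$. Since $Q_\mu(z)$ is a cone with vertex $a\lambda(z)$,
$$|\langle\nu,v(z)\rangle|=\big|\|\nu\|^2+a\langle\nu,\lambda(z)\rangle\big|\le\delta\|\nu\| .$$
If the cone is frozen at $Q_\mu(z)$, the gradient of $R_\mu$ at $z$ is $(DF(z)^*F(z)+Dv(z)^*\nu)/R_\mu(z)$. By (ii), its norm is at least $\delta$. By (5.1), the slope of $R_\mu$ at $z$ is then at least $\delta-C\eta>\delta/3$. Apply (F2). $\square$

### 5.2. Stretching the set $S$.

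Let $\omega:\mathbb R\to[0,1]$ be smooth, supported in $]\frac18,1[$, and equal to $1$ on $[\frac14,\frac12]$. On $\{r<6\}$ put $d:=6-r$ and
$$\ell:=\sigma^2\min\{1,d\},\qquad\Phi(x):=\sigma^2\Big(\omega\big(2^nd(x)\big)\,\Theta\big(2^nx/\sigma^2\big)\Big)_{n\ge0},$$
with $\Theta$ as in (F3). We identify the target space of $\Phi$ with $E$. Note that $\Phi=0$ where $r\le5$, and that $\|\Phi\|\le2\sigma^2$.

On the ball $B(p,\ell(p))$ we have $d(p)/2\le d\le2d(p)$. So only a bounded number of components of $\Phi$ are nonzero there, and they all have $2^n\le2/d(p)$. Consequently
$$\|D\Phi\|\le C\sigma^2/\ell(p)\quad\text{and}\quad D\Phi\text{ is }C\sigma^2/\ell(p)^2\text{-Lipschitz on }B(p,\ell(p)).\tag{5.2}$$
Moreover, for all $p,p'\in\{r<6\}$,
$$\|p'-p\|+\|\Phi(p')-\Phi(p)\|\ge\frac{\sigma^2}8\min\Big\{1,\frac{\|p'-p\|}{\ell(p)}\Big\}.\tag{5.3}$$
If $d(p)>\frac12$, the first term on the left suffices. Otherwise, choose $n$ with $2^nd(p)\in[\frac14,\frac12]$ and apply (F3) to the $n$th component.

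Let $p\in S$ with $r(p)\ge4$, so that $F(p)=0$ and $v(p)\in\mathbb R\lambda(p)$. Let $\Pi_p$ be the orthogonal projection of $V$ onto $\lambda(p)^\perp$, and put $A_p:=(DF(p),\Pi_pDv(p)):\mathcal H\to Z\times V$. Let $B_p$ be the sum of $A_pA_p^*$ and the orthogonal projection onto $\{0\}\times\mathbb R\lambda(p)$. By (ii), $B_p\ge\delta^2I$. The operators
$$N_p:E\to\mathcal H,\qquad N_pe:=A_p^*B_p^{-1}(0,e),$$
therefore satisfy $A_pN_pe=(0,e)$, $\|N_p\|\le C$, and $\|N_p-N_{p'}\|\le C\|p-p'\|$.

Define $j:S\to\mathcal H$ by $j(p):=p$ if $r(p)\le5$ and $j(p):=p+N_p\Phi(p)$ if $r(p)\ge4$. The two formulas agree on the overlap. Set
$$\Gamma:=j(S).$$
We have $\|j(p)-p\|\le C\sigma^2$, and Taylor's formula gives
$$\|F(j(p))\|+d\big(v(j(p))-\Phi(p),\ \mathbb R\lambda(p)\big)\le C\sigma^4\quad\text{if }r(p)\ge4.\tag{5.4}$$

The next lemma says that $\Gamma$ is nearly convex at the scale $\rho$, uniformly as $r$ approaches $6$.

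**Lemma 5.3.** *Let $L\ge1$ be a constant depending only on $M$ and $\delta$. If $r(x)\ge2$, then $d_\Gamma\le C\sigma\rho$ on $\operatorname{co}(\Gamma\cap B[x,L\rho])$.*

*Proof.* Take finitely many $p_i\in S$ with $j(p_i)\in B[x,L\rho]$, and weights $t_i\ge0$ with sum $1$. Then $|r(p_i)-r(x)|\le\frac14$. Write $\ell:=\ell(p_1)$. We claim that
$$\|p_i-p_1\|\le C\sigma\ell.\tag{5.5}$$
If $r(x)\le\frac92$, this is clear, since $j(p_i)=p_i$ and $\ell=\sigma^2$. If $r(x)>\frac92$, then (5.4) gives $v_1(j(p_i))=\Phi(p_i)+O(\sigma^4)$, and hence $\|\Phi(p_i)-\Phi(p_1)\|\le C\rho$. The definition of $j$ now yields
$$\|p_i-p_1\|\le2L\rho+C\rho+C\sigma^2\|p_i-p_1\| .$$
So the left side of (5.3) for the pair $(p_1,p_i)$ is at most $C\sigma^3$, and (5.5) follows.

Put $\bar p:=\sum t_ip_i$. By (5.5), we have $F(\bar p)=O(\sigma^2\ell^2)$ and $v(\bar p)=\sum t_iv(p_i)+O(\sigma^2\ell^2)$. By (5.1) and the convexity of $Q(\bar p)$, the point $\sum t_iv(p_i)$ is within $C\eta\sigma\ell$ of $Q(\bar p)$. Thus $R_0(\bar p)\le C\sigma^2\ell$. Lemma 5.2 gives a zero $p^*$ of $R_0$ with $\|p^*-\bar p\|\le C\sigma^2\ell$. This point lies in $B(p_1,\ell)$, so it belongs to $S$.

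If $r(x)\le\frac92$, then $j(p^*)=p^*$ and the proof is complete. Otherwise, (5.2) and (5.5) give
$$\Big\|\Phi(p^*)-\sum t_i\Phi(p_i)\Big\|\le C\frac{\sigma^2}{\ell}\,\sigma^2\ell+C\frac{\sigma^2}{\ell^2}(\sigma\ell)^2\le C\sigma^4 .$$
Each of the three terms on the right of
$$j(p^*)-\sum t_ij(p_i)=(p^*-\bar p)+N_{p^*}\Big(\Phi(p^*)-\sum t_i\Phi(p_i)\Big)+\sum t_i(N_{p^*}-N_{p_i})\Phi(p_i)$$
is then $O(\sigma^4)$, and $\sigma^4=\sigma\rho$. $\square$

### 5.3. Proof of Proposition 5.1.

*Definition of $G'$.* Choose smooth nondecreasing functions $\chi,\kappa,\varphi$, with first and second derivatives bounded by $C$, as follows:

- $\chi=0$ on $]-\infty,2]$ and $\chi=1$ on $[3,+\infty[$;
- $\kappa(s)=\kappa_0s$ on $[0,1]$ with $\kappa_0>0$, and $\kappa=a-\rho$ on $[2,+\infty[$;
- $\varphi(s)=s$ for $s\le1$ and $\varphi(s)=2$ for $s\ge3$.

Let $\Delta$ be associated with $\Gamma$ as in Lemma 2.2. If $\Gamma$ is empty, read $\varphi(\Delta)$ as $2$. With $\beta:=\chi(r-5)$, put
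$$f:=(1-\chi(r))\big(\psi-\kappa(r)\big)+\chi(r)\Big(\rho-\frac{\varphi(\Delta)}\rho\Big),$$
$$G':=(1-\beta)\big(v_0+(f-\psi)\lambda\big)+\beta G .$$
For $r\le2$ this reads $G'=v_0+\kappa(r)G/r$, which extends across $\{r=0\}$. For $r\ge8$ it reads $G'=G$. This proves (b). By Lemma 2.2(a), $\varphi(\Delta)$ has a bounded Lipschitz gradient. So (a) holds, with $M'$ depending only on $M$, $\delta$, and $\sigma$.

*Reduction of* (c). Let $\|F(x)\|\le\eta$ and $\|G'(x)\|\le\eta$. Let $\mu\in E'$ be either zero or a unit vector, with $|\langle\mu,v(x)\rangle|\le\eta$. It suffices to prove that
$$T:=\big(DF(x),\,DG'(x),\,\operatorname{proj}_{\mathbb R\mu}Dv(x)\big):\mathcal H\to Z\times Y\times\mathbb R\mu$$
satisfies $\operatorname{sur}T\ge1/C$.

If $r(x)\ge7$, then $d_\Gamma(x)\ge2$, so $f(x)\le-1$ and $\langle G'(x),\lambda(x)\rangle\le-1$. This is excluded.

If $r(x)\le2$, then $DG'(x)=Dv_0(x)+O(\eta)$ and $\|v_0(x)\|\le a+\eta$. Every $m\in Y\oplus\mathbb R\mu$ satisfies $|\langle m,v(x)\rangle|\le\delta\|m\|$, so (ii) gives $\operatorname{sur}T\ge\delta/2$.

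It remains to treat $2<r(x)<7$. Here $G'=(v_0-\psi\lambda)+f\lambda$ is an orthogonal decomposition, so
$$|f(x)|\le\eta,\qquad\|v_0(x)-\psi(x)\lambda(x)\|\le\eta.\tag{5.6}$$
Let $P$ be the orthogonal projection onto $W:=(Y\cap\lambda(x)^\perp)\oplus\mathbb R\mu$, and put $\Lambda:=(DF(x),PDv(x)):\mathcal H\to Z\times W$. Since $\|Pv(x)\|\le2\eta$, assumption (ii) gives $\operatorname{sur}\Lambda\ge\delta$. After reordering the components,
$$T=(\Lambda,Df(x))+O(\eta).$$
We shall find a direction that is almost in the kernel of $\Lambda$ and along which $f$ increases.

*The point $x$ is close to $\Gamma$.* The value $f(x)$ is a convex combination of two terms, and $f(x)\ge-\eta$. So one of the following holds.

- $\rho-\varphi(\Delta(x))/\rho\ge-\eta$. Then $\Delta(x)\le2\rho^2$.
- $r(x)<3$ and $\psi(x)-a+\rho\ge-\eta$. Then $R_0(x)\le C\rho$ by (5.6). Lemma 5.2 gives a point of $S$ within $C\rho$ of $x$, and this point is fixed by $j$.

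In both cases $d_\Gamma(x)\le C\rho$. Hence $\varphi(\Delta)=\Delta$ near $x$, and
$$Df(x)=(1-\chi)\langle\lambda(x),Dv(x)\,\cdot\,\rangle-\frac\chi\rho\langle\nabla\Delta(x),\cdot\,\rangle+O(\eta),\tag{5.7}$$
where $\chi$ stands for $\chi(r(x))$. By Lemma 2.2(a), $\|Df(x)\|\le C$.

*Choice of the direction.* We claim that there is $q\in\Gamma$ with
$$\|q-x\|\le C\rho,\qquad\|F(q)\|+\|Pv(q)\|\le C\eta,\qquad\text{and}\quad\psi(q)\ge a\ \text{ if }r(x)\le\tfrac92.\tag{5.8}$$

Suppose first that $r(x)\le\frac92$. The points of $\Gamma$ near $x$ belong to $S$, so $R_0(x)\le C\rho$. The orthogonal projection onto $\mu^\perp$ maps $Q(x)$ into $Q_\mu(x)$, so $R_\mu(x)\le C\rho$ as well. Lemma 5.2 gives a zero $q$ of $R_\mu$ within $C\rho$ of $x$. This point lies in $\Gamma$, and $Pv(q)=\psi(q)P\lambda(q)=O(\eta)$.

Suppose next that $r(x)>\frac92$. Take any $q=j(p)\in\Gamma$ within $C\rho$ of $x$. Then (5.8) follows from (5.4), because $P$ vanishes on $E$ and $P\lambda(p)=O(\eta)$. The claim is proved.

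Put $h:=q-x$. Taylor's formula and (5.8) give $\|\Lambda h\|\le C\eta$. When $\chi<1$, they also give
$$\langle\lambda(x),Dv(x)h\rangle\ge a-\psi(x)-C\eta .$$
Apply Lemmas 5.3 and 2.2(b) with $s=L\rho$, where $L$ is a constant such that $L\rho\ge3\|h\|$. We obtain
$$\langle\nabla\Delta(x),h\rangle\le-\Delta(x)+C\sqrt\sigma\,\rho^2 .$$
Inserting these estimates in (5.7) yields
$$Df(x)h\ \ge\ (1-\chi)(a-\psi(x))+\chi\frac{\Delta(x)}\rho-C\sqrt\sigma\rho\ =\ \rho-f(x)-C\sqrt\sigma\rho\ \ge\ \frac\rho2 .$$

Since $\operatorname{sur}\Lambda\ge\delta$, there is $h'\in\ker\Lambda$ with $\|h'-h\|\le C\eta=C\sigma\rho$. Then $\|h'\|\le C\rho$ and $Df(x)h'\ge\rho/4$. Together with $\operatorname{sur}\Lambda\ge\delta$ and $\|Df(x)\|\le C$, this shows that $(\Lambda,Df(x))$ has a right inverse of norm at most $C$. For small $\sigma$ we conclude that $\operatorname{sur}T\ge1/C$. Thus (c) holds with $\delta':=\min\{\eta,1/(2C)\}$. $\square$

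## 6. Systems of equalities and inequalities.

We begin with equalities, in normalized form.

**Lemma 6.1.** *There are absolute positive constants $\eta_1,\delta_1,M_1$ with the following property. Let $0<\dim Y\le\dim\mathcal H$, and let $G:\mathcal H\to Y$ satisfy $[G]\le\eta_1$. Then there are $G':\mathcal H\to Y$ and $w:\mathcal H\to\mathbb B_{\mathbb R\oplus\mathcal H}$ such that*

(a) *$[G']\le M_1$, $[w]\le M_1$, $\|G'-G\|\le M_1$, and $G'=G$ where $\|G\|\ge12$;*

(b) *the pair $(G',w)$ is $\delta_1$-regular wherever $\|G'\|\le\delta_1$;*

(c) *every zero of $G$ is within distance $M_1$ of a zero of $G'$.*

*Proof.* Let $\eta_1$ be the smaller of $\frac1{100}$ and the constant $\eta$ of Proposition 5.1 for $M=12$ and $\delta=\frac16$.

Suppose first that $\|G\|\ge11$ at some point, and take this point as the origin. Then $\|x\|\ge200$ whenever $\|G(x)\|\le9$. Let $V:=Y\oplus\mathcal H\oplus(\mathbb R\oplus\mathcal H)$. By Proposition 4.2(a), Proposition 5.1 applies with $Z=\{0\}$ and $v=\Psi$. It gives (a) and (b) with $w:=v_2$.

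To prove (c), let $G(x)=0$ and take $x'$ from Proposition 4.2(b). On $B[x',2]$ we have $\|G\|\le0.06$ and $G'=v_0+\kappa_0G$, and $\|G'(x')\|\le\frac15$. At each point of this ball where $\|G'\|\le\frac15$, we have $\|v_0\|\le\frac12$. So $\operatorname{sur}DG'\ge\frac16-\frac1{100}>\frac18$ at such points. Applying (F2) to $\|G'\|$ gives a zero of $G'$ in $B[x',2]\subset B[x,6]$.

Suppose now that $\|G\|<11$ everywhere. Take a smooth bump mapping $G_0$ with $\|G_0\|\le11$, $\|G_0(0)\|=11$, and $[G_0]\le\eta_1$, which vanishes outside a ball of absolute radius. Apply the first case to $G_0$. The last assertion of (a) is vacuous for $G$, and every point of $\mathcal H$ is within an absolute distance of a zero of $G_0$. So it suffices to enlarge $M_1$. $\square$

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be an infinite-dimensional Hilbert space, let $0<\dim Y\le\dim\mathcal H$, and let $\varepsilon>0$. Let $G:\mathcal H\to Y$ be differentiable, with $\|DG\|\le1$ and with $DG$ Lipschitz with constant $1/\varepsilon$. Then there is a differentiable mapping $\widetilde G:\mathcal H\to Y$ such that*

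(a) *$\|\widetilde G-G\|\le\varepsilon$ on $\mathcal H$, and $\widetilde G=G$ where $\|G\|\ge\varepsilon$;*

(b) *$\|D\widetilde G\|\le1/c$, and $D\widetilde G$ is $1/(c\varepsilon)$-Lipschitz;*

(c) *$c\,\mathbb B_Y\subset D\widetilde G(x)(\mathbb B_{\mathcal H})$ whenever $\|\widetilde G(x)\|\le c\varepsilon$;*

(d) *every zero of $G$ is within $\varepsilon$ of $\{\widetilde G=0\}$, and this set is $c\varepsilon$-prox-regular if it is nonempty.*

*Proof.* Put $u:=\varepsilon/(M_1+12)$ and $s:=\eta_1u$. The mapping $x\mapsto G(sx)/u$ satisfies the hypothesis of Lemma 6.1. Let $G'$ be given by that lemma, and put $\widetilde G(x):=uG'(x/s)$. All assertions follow by scaling, the last one through Lemma 2.1 with $h=-1$. $\square$

We now come to the main result.

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be an infinite-dimensional Hilbert space, let $Y$ be a Hilbert space with $\dim Y\le\dim\mathcal H$, let $K$ be a nonempty set, and let $\varepsilon>0$. Assume that*

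(i) *$G:\mathcal H\to Y$ is differentiable, $\|DG\|\le1$, and $DG$ is $1/\varepsilon$-Lipschitz;*

(ii) *the functions $g_k:\mathcal H\to\mathbb R$, $k\in K$, are $1$-Lipschitz, and $g:=\sup_kg_k$ is finite.*

*Let $C$ be the set* (1.1). *Then there are $\widetilde G:\mathcal H\to Y$ and $\widetilde g_k:\mathcal H\to\mathbb R$, with feasible set*
$$\widetilde C:=\{x\in\mathcal H:\ \widetilde G(x)=0,\ \widetilde g_k(x)\le0\text{ for all }k\in K\},$$
*such that the following hold.*

(a) *$\|\widetilde G-G\|\le\varepsilon$ and $|\widetilde g_k-g_k|\le\varepsilon$ on $\mathcal H$, for all $k$.*

(b) *The supremum $\widetilde g:=\sup_k\widetilde g_k$ is attained at every point. The mappings $\widetilde G$, $\widetilde g_k$, and $\widetilde g$ are differentiable, and their derivatives are bounded by $1/c$ and are $1/(c\varepsilon)$-Lipschitz.*

(c) *At every $x\in\widetilde C$ one has $\operatorname{sur}D\widetilde G(x)\ge c$. If $\widetilde g_k(x)=0$ for some $k$, then $\nabla\widetilde g_k(x)=\nabla\widetilde g(x)$ and $\operatorname{sur}D(\widetilde G,\widetilde g)(x)\ge c$.*

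(d) *Every point of $C$ is within $\varepsilon$ of $\widetilde C$, and $\widetilde C$ is $c\varepsilon$-prox-regular if it is nonempty.*

*Proof.* Let $\eta_0$ be the smaller of $\eta_1$ and the constant $\eta$ of Proposition 5.1 for $(M_1,\delta_1)$. Let $A\ge1$ be an absolute constant, to be fixed at the end. Put $u:=\varepsilon/A$ and $s:=\eta_0u$, and replace each datum $f$ by $x\mapsto f(sx)/u$. After this change, $[G]\le\eta_0$ and each $g_k$ is $\eta_0$-Lipschitz.

By (F1), there is a function $g_*$ with
$$[g_*]\le\eta_0,\qquad|g_*-(g-M_1-13)|\le1 .$$

If $Y\ne\{0\}$, let $(G',w)$ be given by Lemma 6.1. Apply Proposition 5.1 with $F:=G'$, $V:=\mathbb R\oplus\mathcal H\oplus\{0\}$, and $v:=w$, and with $g_*$ in the role of $G$. Call the resulting function $h$. If $Y=\{0\}$, put $G':=0$ and obtain $h$ by applying Lemma 6.1 to $g_*$. In both cases there are absolute constants $M_2$ and $\delta_2$ such that
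$$[h]\le M_2,\qquad|h-g_*|\le M_2,\qquad h=g_*\ \text{ where }|g_*|\ge12,$$
$$\operatorname{sur}DG'\ge\delta_2\ \text{ on }\{G'=0\},\qquad\operatorname{sur}D(G',h)\ge\delta_2\ \text{ on }\{G'=0,\ h=0\}.$$

We next recover the individual inequalities. By (F1), there is $f_k$ with $[f_k]\le2$ and $|f_k-(g-g_k)|\le1$. Let $\vartheta\ge0$ be smooth and convex, with $\vartheta(t)=0$ for $t\le2$ and $\vartheta(t)=t-3$ for $t\ge4$. Put
$$g_k':=h-\vartheta(f_k).$$
The quantities $|g_k'-g_k|$ and $[g_k']$ are bounded by an absolute constant, and $g_k'\le h$. At each point some index $k$ satisfies $g-g_k\le1$, and then $g_k'=h$ at that point. Hence $\max_kg_k'=h$, and the new feasible set is
$$C':=\{G'=0,\ h\le0\}.$$
If $x\in C'$ and $g_k'(x)=0$, then $h(x)=\vartheta(f_k(x))=0$. Since $\vartheta(f_k)\ge0$, its gradient vanishes at $x$, so $\nabla g_k'(x)=\nabla h(x)$. By Lemma 2.1, the set $C'$, if nonempty, is prox-regular with an absolute radius.

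Let $x$ be feasible for the original system. By Lemma 6.1(c) there is a zero $x'$ of $G'$ with $\|x'-x\|\le M_1$; if $Y=\{0\}$, take $x'=x$. Then $g(x')\le M_1$, so $g_*(x')\le-12$. Therefore $h(x')=g_*(x')<0$, and $x'\in C'$.

Finally, put $\widetilde G(x):=uG'(x/s)$ and $\widetilde g_k(x):=ug_k'(x/s)$. Choose $A$ larger than $M_1$ and than the absolute bounds on $|g_k'-g_k|$. Then (a) and the first assertion of (d) hold. The remaining assertions follow by scaling, with $c$ small enough. $\square$

*Remark* 1. Assertion (c) is a uniform Mangasarian–Fromovitz condition. At each feasible point, $c\mathbb B_Y\subset D\widetilde G(x)(\mathbb B_{\mathcal H})$, and some $\bar v\in\mathbb B_{\mathcal H}\cap\ker D\widetilde G(x)$ satisfies $\langle\nabla\widetilde g_k(x),\bar v\rangle\le-c$ for all active $k$. For finite systems this corresponds to condition (3.7) of [1], with the Euclidean ball of $Y$ in place of a cube.

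*Remark* 2. The order $\varepsilon$ of the radius is optimal. Take $Y=\{0\}$ and a single constraint, namely the distance from a set of two points that are $4\varepsilon$ apart. By (a) and (d), the set $\widetilde C$ lies in the two closed $\varepsilon$-balls around these points and meets both. It cannot be $r$-prox-regular with $r>3\varepsilon$, since projecting a segment would then connect its two parts.

## 7. Applications.

We first give a uniform counterpart of the theorem of Eells and McAlpin [8]. Call $y$ a *uniformly regular value* of $G$ if there is $\tau>0$ such that $\operatorname{sur}DG(x)\ge\tau$ whenever $\|G(x)-y\|\le\tau$. The remaining values are the generalized critical values of Rabier [16].

**Corollary 7.1.** *Every Lipschitz mapping $G:\mathcal H\to\mathbb R^n$ is a uniform limit of mappings with bounded Lipschitz derivative, each of which has all its generalized critical values in a locally finite union of hyperplanes. For each approximating mapping, almost every level set is therefore empty or uniformly prox-regular.*

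*Proof.* By (F1) and a scaling, we may assume that $G$ satisfies the hypothesis of Theorem 6.2 for all small $\varepsilon$. For each $b\in10\varepsilon\mathbb Z^n$, apply that theorem to $G-b$. The resulting correction is supported in $\{\|G-b\|\le\varepsilon\}$, and these sets are at mutual distance at least $8\varepsilon$. Adding all the corrections to $G$ gives a mapping $G_1$ with bounded Lipschitz derivative. It satisfies $\|G_1-G\|\le\varepsilon$, and $\operatorname{sur}DG_1(x)\ge c$ whenever $G_1(x)$ is within $c\varepsilon$ of $10\varepsilon\mathbb Z^n$.

Put $t_0:=c\varepsilon/\sqrt n$. Let $\phi:\mathbb R\to\mathbb R$ be smooth, with $\phi(t+10\varepsilon)=\phi(t)+10\varepsilon$, with $\phi'>0$ on $]-t_0,t_0[$, and with $\phi=5\varepsilon$ on $[t_0,10\varepsilon-t_0]$. Apply $\phi$ to each component of $G_1$. The resulting mapping is within $(1+10\sqrt n)\varepsilon$ of $G$. By the chain rule, each point with no coordinate in $5\varepsilon+10\varepsilon\mathbb Z$ is a uniformly regular value of it. The last assertion follows from Lemma 2.1. $\square$

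The behavior of prox-regularity under Minkowski sums and projections is left open in [1, section 8]. The scalar case of Theorem 6.2 shows that any operation on sets preserves it up to an arbitrarily small enlargement.

**Corollary 7.2.** *There is an absolute constant $c'>0$ such that, for every nonempty $A\subset\mathcal H$ and every $\varepsilon>0$, some $c'\varepsilon$-prox-regular set $S$ satisfies $A\subset S\subset\{d_A<\varepsilon\}$.*

*Proof.* Regularize $d_A-\varepsilon/2$ by (F1) with error $\varepsilon/5$, and apply Theorem 6.2 with $\varepsilon/5$. This gives $h$ with $|h-(d_A-\varepsilon/2)|\le2\varepsilon/5$. Take $S:=\{h\le0\}$ and use Lemma 2.1. $\square$

Finally, consider the minimization of a function $f_0$ over $C$. The original problem may have no Lagrange multipliers. The perturbed problem has multipliers with a bound that does not depend on $\varepsilon$.

**Corollary 7.3.** *In the setting of Theorem* 6.3, *let $f_0:\mathcal H\to\mathbb R$ be differentiable and $L$-Lipschitz, and let $C\ne\emptyset$. Then*
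$$\inf\{f_0(x):\ \|G(x)\|\le\varepsilon,\ g(x)\le\varepsilon\}\ \le\ \inf_{\widetilde C}f_0\ \le\ \inf_Cf_0+L\varepsilon .$$
*At each local minimizer $x$ of $f_0$ on $\widetilde C$ there are $y\in Y$, $t\ge0$, and $k\in K$ such that*
$$\nabla f_0(x)+D\widetilde G(x)^*y+t\nabla\widetilde g_k(x)=0,\qquad t\,\widetilde g_k(x)=0,\qquad\|(y,t)\|\le L/c .$$

*Proof.* The inequalities follow from (a) and (d). For the second assertion, apply the multiplier rule to $\widetilde C=\{\widetilde G=0,\ \widetilde g\le0\}$ and use (b) and (c). $\square$

## 8. Concluding remarks.

In an infinite-dimensional Hilbert space, a uniform qualification condition of the kind used in [1] can be imposed on any system satisfying (i) and (ii) of Theorem 6.3. The cost is an error $\varepsilon$ in the data, and the constants do not depend on the size of the system. By Theorem 3.1, the perturbation cannot in general be small in the $C^{1,1}$ sense.

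Our proof uses infinite dimensionality essentially and gives no statement in $\mathbb R^n$. Applied to a family $C(t)$, Theorem 6.3 gives a common radius of prox-regularity, but it gives no regularity of $\widetilde C(t)$ with respect to $t$. Such regularity would be needed to treat sweeping processes with general moving constraints, and we leave that question open.
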